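# How Many Components Must Be Twisted? Sharp Lower Bounds for the Simulation of Sums of Subexponential Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazard rate twisting estimates the probability $\alpha$ that a sum of $N$ independent positive random variables (RVs) with positive densities exceeds a threshold, and it does so by changing the law of every component. In this paper, we determine how far the number of changed components can be reduced. We consider all importance sampling and conditional Monte Carlo estimators that select $r$ components in each run and then draw the others from their original laws. First, we identify an estimator whose second moment is minimal in this class, at every threshold, up to a factor depending only on $N$ and $r$. For identically distributed components the factor is $\binom{3r}{r}$, so the Asmussen–Kroese estimator is optimal within a factor $3$ when $r=1$. Second, for fixed $N$ and eventually concave hazard functions, we find the least $r$ that permits asymptotic optimality. For identically distributed Weibull RVs with shape $k<1$, it is $\lceil\max_{j\le N}(2j^k-j)\rceil$, and this value already permits bounded relative error. Third, we construct subexponential RVs, without the concavity property, for which every estimator in the class needs $\alpha^{-(1-r/N)+o(1)}$ runs along a sequence of thresholds. This exponent is sharp.

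## I. Introduction

The interference power at a wireless receiver is commonly modeled as a sum of independent Log-normal or Weibull RVs with different parameters. Its right tail has no closed form in general, and naive Monte Carlo (MC) simulation is too slow at the probabilities of interest. Importance sampling (IS) is the usual remedy.

For heavy tails, Juneja and Shahabuddin [1] proposed twisting the hazard rate of each component. Ben Rached, Benkhelifa, Kammoun, Alouini, and Tempone [2] extended this to non-identically distributed subexponential RVs with eventually concave hazard functions. They chose the twisting parameter by a minmax rule and proved asymptotic optimality. More general distributions were treated in [3]. The key lemma of [2] says that the cheapest way to reach the threshold uses one large component. Its sampler nevertheless twists all $N$ components, and its second moment bound pays a factor of order $\log^2(1/\alpha)$ for each of them.

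It is therefore natural to change fewer components. In [4], only the heaviest ones are twisted. Asymptotic optimality is proved there when the other components are much lighter, and is conjectured without this condition. The conditional MC estimator of Asmussen and Kroese [5] changes a single component, and a version for non-identical components appears in [6]. For independent and identically distributed (i.i.d.) Weibull RVs, its efficiency was established for shapes below $\log(3/2)/\log 2$ [5], [7]. Methods that may change all components cover every shape [8], [9]. These results concern particular estimators. Lower bounds for a whole class are known for state-independent IS of random walks [10], but to our knowledge not in terms of the number of changed components.

In this paper, we prove such lower bounds and give estimators that match them. Section II defines the class of estimators and lists the contributions. Section III contains the general results. Section IV applies them to the Weibull and Log-normal distributions, and Section V gives numerical values.

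## II. Mathematical Background

### A. Problem Setting

Let $X_1,\dots,X_N$, $N\ge2$, be independent RVs with positive densities $f_i$ on $(0,\infty)$ and tails $\bar F_i$. The quantity of interest is

$$\alpha=\mathbb P(S_N>\gamma),\qquad S_N=X_1+\dots+X_N .$$

Asymptotic statements refer to $\gamma\to\infty$ with $N$ and the distributions fixed. We write $x\asymp y$ if $x/y$ stays between two positive constants.

The hazard function of $X_i$ is $\Lambda_i=-\log\bar F_i$, and $Q_i$ denotes its inverse. The *hazards* $\Lambda_i(X_i)$ are i.i.d. standard exponential RVs. As in [2], let

$$A=\min\Big\{\sum_i\Lambda_i(x_i):\ x_i\ge0,\ \sum_i x_i\ge\gamma\Big\}.$$

The rare event contains the open orthant above a minimizer, and it forces the sum of the hazards to be at least $A$. A sum of $N$ standard exponentials exceeds $y\ge1$ with probability at most $Ny^{N-1}e^{-y}$. Hence, for $A\ge1$,

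$$e^{-A}\le\alpha\le NA^{N-1}e^{-A}.\tag{1}$$

A distribution $F$ is subexponential if $\overline{F^{*2}}(x)\sim2\bar F(x)$. This implies $\overline{F^{*n}}(x)\sim n\bar F(x)$ for every $n$, and $\bar F(x-y)\sim\bar F(x)$ for every fixed $y$ [11].

### B. Importance Sampling on $r$ Components

**Definition 1.** A RV $T\ge0$ is an *$r$-component estimator* if it is defined together with a random point $Y\in(0,\infty)^N$ and a random set $R\subset\{1,\dots,N\}$ of size $r$ such that:

1. given $R$, the coordinates $Y_i$, $i\notin R$, are independent with densities $f_i$;
2. for every Borel function $\psi\ge0$,

$$\mathbb E[T\psi(Y)]=\mathbb E\big[\psi(X)\mathbf 1_{(S_N>\gamma)}\big].\tag{2}$$

The law of $R$ is arbitrary, and the coordinates in $R$ may depend on each other and on the remaining ones in any way. In IS, $T$ is the likelihood ratio times the indicator of the event. In conditional MC, $T$ is proportional to a conditional probability given the coordinates outside $R$, and $Y$ is completed by a draw from the corresponding conditioned law. Control variates are not covered.

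Let $V_r$ be the infimum of $\mathbb E[T^2]$ over all $r$-component estimators. A family of estimators is *asymptotically optimal* if $\log\mathbb E[T^2]/\log\alpha\to2$. It has *bounded relative error* if $\mathbb E[T^2]=O(\alpha^2)$.

### C. Main Contributions

- We determine $V_r$ up to a factor depending only on $N$ and $r$, at every threshold and with no assumption on the tails. In the i.i.d. case the factor does not depend on $N$ (Theorem 1).
- Under the concavity assumption of [2], we give a necessary and sufficient condition on $r$ for asymptotic optimality (Theorem 2). For Weibull sums with shapes below $1$, we find the exact order of $V_r$ (Theorem 5). The restriction on the shape in [5] thus binds every one-component estimator. The conjecture of [4] is also disproved.
- We show that concavity matters for the number of runs. With it, one changed component and an arbitrarily slowly growing number of runs suffice for subexponential RVs (Theorem 3). Without it, the worst case is $\alpha^{-(1-r/N)+o(1)}$ runs (Theorem 4).

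## III. Limits of Partial Twisting

### A. General Approach

Let $1\le r<N$. Choose $R$ uniformly among the sets of size $r$, draw the other components from their original laws, and integrate out the components in $R$ over the event that they have the $r$ largest hazards. On $\{R=I\}$, the estimator is

$$T_r=\binom Nr\,\mathbb P\Big(S_N>\gamma,\ \min_{i\in I}\Lambda_i(X_i)>\max_{j\notin I}\Lambda_j(X_j)\ \Big|\ X_j,\ j\notin I\Big).$$

These events partition $\{S_N>\gamma\}$ up to a null set, so $T_r$ is an $r$-component estimator. For $R=\{i\}$, it has the closed form

$$T_1=N\min\Big\{\bar F_i\Big(\gamma-\sum_{j\ne i}X_j\Big),\ \min_{j\ne i}\bar F_j(X_j)\Big\}.\tag{3}$$

In the i.i.d. case, (3) is the estimator of [5], from which we take the idea. We rank by hazard rather than by size, and we integrate out $r$ components rather than one.

The optimality of $T_r$ rests on the following inequality. For a vector $z$ and a number $s$, let $z\vee s$ have coordinates $\max(z_i,s)$.

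**Lemma 1.** *Let $H:(0,1]^n\to[0,1]$ be Borel and nonincreasing in each coordinate, and let $Z$ be uniform on $(0,1]^n$. Define*

$$H^*(z)=\int_0^1 2r s^{2r-1}H(z\vee s)\,\mathbf 1_{(\#\{i:\,z_i<s\}\le r)}\,ds .$$

*Then $\mathbb E[H^*(Z)]\le\binom{3r}{r}\sigma$, where $\sigma=\mathbb E[(\min_iZ_i)^{2r}H(Z)]$.*

*Proof.* We split $\mathbb E[H^*(Z)]$ according to the set $K=\{i:Z_i<s\}$. The empty set contributes $\sigma$. A set $K$ of size $\ell\ge1$ contributes $2rG_K$, where

$$G_K=\int_0^1 s^{2r+\ell-1}\int_{[s,1]^{K^c}}H(s\mathbf 1_K,w)\,dw\,ds .$$

Next, we split $\sigma$ according to the set $K$ that indexes the $\ell$ smallest coordinates of $Z$. With $s=\max_{i\in K}Z_i$, we have $H(Z)\ge H(s\mathbf 1_K,Z_{K^c})$. The maximum $s$ of $\ell$ independent uniforms has density $\ell s^{\ell-1}$. Given $s$, their minimum has $2r$-th moment $s^{2r}/\binom{2r+\ell-1}{2r}$. It follows that

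$$\sigma\ge\ell\binom{2r+\ell-1}{2r}^{-1}\sum_{|K|=\ell}G_K .$$

The sets of size $\ell$ therefore contribute at most

$$\frac{2r}{\ell}\binom{2r+\ell-1}{2r}\sigma=\binom{2r+\ell-1}{\ell}\sigma .$$

The identity $\sum_{\ell=0}^r\binom{2r+\ell-1}{\ell}=\binom{3r}{r}$ completes the proof. ∎

**Theorem 1.** *For $1\le r<N$ and every $\gamma>0$,*

$$V_r\le\mathbb E[T_r^2]\le\binom{3r}{r}\binom Nr V_r .$$

*If the $X_i$ are i.i.d., then $\mathbb E[T_r^2]\le\binom{3r}{r}V_r$.*

*Proof.* The first inequality holds by definition. For the others, we express all points, including $Y$, in the coordinates $u_i=\bar F_i(x_i)$. Then $X$ becomes a uniform point $U$ of the unit cube. The rare event becomes a set $D$ that is preserved when coordinates decrease.

For $|I|=r$ and $v\in(0,1]^{I^c}$ with smallest coordinate $t$, put

$$p_I(v)=\operatorname{vol}\{y\in(0,t]^I:(y,v)\in D\}=t^r\operatorname{vol}\{y\in(0,1]^I:(ty,v)\in D\}.$$

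The last volume is nonincreasing in $v$. Hence $p_I(v)^2=t^{2r}H_I(v)$, where $H_I$ satisfies the hypothesis of Lemma 1. Moreover,

$$\mathbb E[T_r^2]=\binom Nr\Sigma,\qquad \Sigma=\sum_{|I|=r}\mathbb E[p_I(U_{I^c})^2].$$

Let $I(u)$ index the $r$ smallest coordinates of $u$, with ties broken by index. Define $\psi(u)=p_I(u_{I^c})$ for $I=I(u)$. Then $\mathbb E[\psi(U)\mathbf 1_D(U)]=\Sigma$. For any $r$-component estimator $T$, equation (2) and the Cauchy–Schwarz inequality give

$$\Sigma^2\le\mathbb E[T^2]\,\mathbb E[\psi(Y)^2].\tag{4}$$

To bound the last factor, condition on $R=J$. For each $I$, form $Z^I\in(0,1]^{I^c}$ from $Y_{J^c}$ by moving the coordinates in $I\setminus J$ to the positions $J\setminus I$ through a fixed bijection. Each $Z^I$ is uniform.

Suppose that $I(Y)=I$, and let $t$ be the smallest coordinate of $Y_{I^c}$. The moved coordinates are at most $t$, and the other coordinates of $Z^I$ agree with those of $Y_{I^c}$. Thus $Z^I\vee t\le Y_{I^c}$, and at most $r$ coordinates of $Z^I$ are below $t$. Consequently,

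$$\psi(Y)^2=t^{2r}H_I(Y_{I^c})\le t^{2r}H_I(Z^I\vee t)\le H_I^*(Z^I),$$

where the last step keeps only the range $s\le t$ in the definition of $H_I^*$. In all cases, therefore, $\psi(Y)^2\le\max_I H_I^*(Z^I)$.

Bounding the maximum by the sum and using Lemma 1, we get $\mathbb E[\psi(Y)^2]\le\binom{3r}{r}\Sigma$. In the i.i.d. case, all the $H_I$ are the same symmetric function and the $Z^I$ are permutations of one another. All terms in the maximum are then equal, so $\mathbb E[\psi(Y)^2]\le\binom{3r}{r}\Sigma/\binom Nr$. Substitution in (4) gives both claims. ∎

**Remark 1.** The i.i.d. constant cannot be reduced below $\binom{2r}{r}$ uniformly in $N$ and $\gamma$. Indeed, as $\gamma\to0$, we have $V_r\to1$ and $\mathbb E[T_r^2]\to\binom Nr^2/\binom{N+r}{2r}$, which tends to $\binom{2r}{r}$ with $N$. The best constant for the Asmussen–Kroese estimator thus lies between $2$ and $3$.

### B. Asymptotic Optimality Criterion

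For $r>1$, evaluating $T_r$ requires an $r$-dimensional integral. Algorithm 1 avoids this by applying the twisting of [1], [2] to a random set of components.

> **Algorithm 1: One run of hazard rate twisting on $r$ random components**
>
> **Inputs:** $\gamma$, $r$, and $\theta\in(0,1)$.
>
> 1. Draw i.i.d. standard exponentials $c_1,\dots,c_N$ and, independently, a uniform set $R$ of size $r$.
> 2. Divide $c_i$ by $1-\theta$ for $i\in R$, and set $Y_i=Q_i(c_i)$ for all $i$.
> 3. Return $T_{r,\theta}=\mathbf 1_{(\sum_iY_i>\gamma)}\binom Nr(1-\theta)^{-r}\big/\sum_{|I|=r}\exp\big(\theta\sum_{i\in I}c_i\big)$.

The denominator is an elementary symmetric polynomial, so a run takes $O(Nr)$ operations. Write $c_{(1)}\ge\dots\ge c_{(N)}$ for the ordered coordinates of $c$, and put $c_{(N+1)}=0$. Keeping only the largest term of the denominator gives

$$T_{r,\theta}\le\binom Nr(1-\theta)^{-r}\exp\Big(-\theta\sum_{j\le r}c_{(j)}\Big).\tag{5}$$

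We now impose the assumption of [2].

**Assumption 1.** There is $\eta>0$ such that every $\Lambda_i$ is concave on $[\eta,\infty)$.

For a nonempty set $J$, let $h_J$ be the common hazard at which the components in $J$ together reach the threshold, that is, $\sum_{i\in J}Q_i(h_J)=\gamma$. Define

$$w_j=j+\min(j,r),\qquad B_r=\min_J w_{|J|}h_J,\qquad \|c\|_r=\sum_{i}c_i+\sum_{j\le r}c_{(j)} .$$

By the definition of $A$, we have $|J|h_J\ge A$, and hence $B_r\ge A$. In [2], the sum of the hazards is minimized with one large component. The relevant objective here is $\|c\|_r$, and its minimum may require many.

**Lemma 2.** *Under Assumption 1, there is a constant $C$, independent of $\gamma$, such that $\|c\|_r\ge B_r-C$ for every $c\ge0$ with $\sum_iQ_i(c_i)\ge\gamma$.*

*Proof.* Let $J_j$ index the $j$ largest coordinates of $c$. Then

$$c=\sum_{j=1}^N(c_{(j)}-c_{(j+1)})\mathbf 1_{J_j},\qquad \|c\|_r=\sum_{j=1}^N(c_{(j)}-c_{(j+1)})w_j .\tag{6}$$

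Thus $c$ is a convex combination of the points $(\|c\|_r/w_j)\mathbf 1_{J_j}$.

Put $a=\max_i\Lambda_i(\eta)$ and $q=\sum_iQ_i(a)$. The function $z\mapsto\sum_iQ_i(z_i+a)$ is convex on $[0,\infty)^N$ and is at least $\gamma$ at $c$. It is therefore at least $\gamma$ at one of these points. For some $j$, we thus have

$$\sum_{i\in J_j}Q_i\big(\|c\|_r/w_j+a\big)+q\ge\gamma .$$

Choose $b$ such that $Q_i(a+b)\ge Q_i(a)+q$ for all $i$. By convexity, $Q_i(y+b)\ge Q_i(y)+q$ for all $y\ge a$. Hence $h_{J_j}\le\|c\|_r/w_j+a+b$, and the claim holds with $C=2N(a+b)$. ∎

**Theorem 2.** *Let Assumption 1 hold, let $1\le r\le N$, and take $\theta=1-r/B_r$. As $\gamma\to\infty$,*

$$e^{-B_r}\le V_r\le\mathbb E[T_{r,\theta}^2]=O\big(B_r^{N+r-1}e^{-B_r}\big).\tag{7}$$

*An asymptotically optimal $r$-component estimator exists if and only if*

$$r\ \ge\ \limsup_{\gamma\to\infty}\ \max_{J\neq\emptyset}\Big(\frac{2A}{h_J}-|J|\Big),\tag{8}$$

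*and in that case Algorithm 1 is asymptotically optimal.*

*Proof.* Let $O$ be a Borel subset of the rare event. By (2) and the Cauchy–Schwarz inequality, every $r$-component estimator satisfies

$$\mathbb P(X\in O)^2\le\mathbb E[T^2]\,\mathbb P(Y\in O).\tag{9}$$

Take $O=\{x:\Lambda_i(x_i)>h_J\text{ for all }i\in J\}$ with $|J|=j$. Then $\mathbb P(X\in O)=e^{-jh_J}$. At least $(j-r)^+$ indices of $J$ lie outside $R$, so $\mathbb P(Y\in O)\le e^{-(j-r)^+h_J}$. This gives $\mathbb E[T^2]\ge e^{-w_jh_J}$, which is the lower bound in (7).

The second moment of an IS estimator is the integral of its likelihood ratio over the event under the original law. By (5) and Lemma 2,

$$\mathbb E[T_{r,\theta}^2]\le\binom Nr\Big(\frac{B_r}{r}\Big)^r\int_{c\ge0,\ \|c\|_r\ge B_r-C}e^{-\theta\|c\|_r}\,dc .$$

Since $\|\cdot\|_r$ is homogeneous, the integral is a constant multiple of $\int_{B_r-C}^\infty t^{N-1}e^{-\theta t}dt$. As $\theta B_r=B_r-r$, this is $O(B_r^{N-1}e^{-B_r})$, and (7) follows.

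By (1) and (7), asymptotic optimality is attainable exactly when $B_r/A\to2$. Lemma 2, applied at the minimizer defining $A$, gives $B_r\le2A+C$. The condition is therefore that

$$\limsup_{\gamma\to\infty} 2A/h_J\le|J|+\min(|J|,r)\quad\text{for every }J .$$

Since $2A/h_J\le2|J|$ always holds, this is equivalent to (8). ∎

**Remark 2.** The random choice of $R$ matters. If component $i$ is never changed, then (9) with $O=\{x_i>\gamma\}$ gives $\mathbb E[T^2]\ge\bar F_i(\gamma)$. Consider two Weibull RVs with the same shape $k<1$ and scales satisfying $1<(\beta_1/\beta_2)^k<2$. The method of [4] twists only $X_1$, so it is not asymptotically optimal. This disproves the conjecture in [4, Remark 2].

### C. Number of Simulation Runs

A large variance does not always force a large sample size [12]. We therefore also ask how many runs are needed for the relative error to vanish in probability.

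For non-identical subexponential RVs, the relation $\alpha\sim\sum_i\bar F_i(\gamma)$ can fail. This follows from Leslie's example [13] and the equivalences of Embrechts and Goldie [14]. The next theorem shows that Assumption 1 restores it. The proof uses a hazard rate comparison in the manner of Pitman [15] and the passage to mixtures from [14].

**Theorem 3.** *If the $X_i$ are subexponential and Assumption 1 holds, then $\alpha\sim\sum_i\bar F_i(\gamma)$. Moreover, the average $\hat\alpha$ of $M$ independent copies of (3) satisfies $\hat\alpha/\alpha\to1$ in probability whenever $M$ and $\gamma$ both tend to infinity.*

*Proof.* We begin with two components. On $(\eta,\infty)$, the one-sided derivatives of $\Lambda_i$ are positive and nonincreasing. They tend to zero because $\bar F_i(x-1)\sim\bar F_i(x)$.

Let $(x_1,x_2)$ *maximize* $\Lambda_1(x_1)+\Lambda_2(x_2)$ subject to $x_1+x_2=\gamma$ and $x_1,x_2\ge\eta$. Both coordinates tend to infinity, since a bounded coordinate would eventually have the larger derivative and could be increased profitably.

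Let $\mu$ be the right derivative of $\Lambda_1$ at $x_1$. Then $\mu\to0$, and by maximality $\mu$ is at most the left derivative of $\Lambda_2$ at $x_2$. For $0\le y\le x_2$, concavity gives

$$\Lambda_1(\gamma)-\Lambda_1(\gamma-y)\le\mu y\le\Lambda_2(x_2)-\Lambda_2(x_2-y)+\mu\eta .$$

Exponentiating and integrating against $f_2$, we obtain

$$\frac{\mathbb P(X_1+X_2>\gamma,\ X_2\le x_2)}{\bar F_1(\gamma)}\le e^{\mu\eta}\,\frac{\overline{F_2^{*2}}(x_2)-\bar F_2(x_2)}{\bar F_2(x_2)}\to1 .$$

The same bound holds with the indices exchanged. The remaining event is $\{X_1>x_1,X_2>x_2\}$. By maximality, its probability is at most $\bar F_1(\gamma-y)\bar F_2(y)$ for any fixed $y\ge\eta$ and large $\gamma$, so it is $o(\bar F_1(\gamma))$. Together with the lower bound given by $\max(X_1,X_2)$, this proves $\overline{F_1*F_2}\sim\bar F_1+\bar F_2$.

The argument applies to every pair, so the mixture $F=N^{-1}\sum_iF_i$ is subexponential. For $N$ i.i.d. RVs with law $F$, the probability that the sum exceeds $\gamma$ while the maximum does not is therefore $o(\bar F(\gamma))$. This probability is at least $N^{-N}\mathbb P(S_N>\gamma\ge\max_iX_i)$. Since $\mathbb P(\max_iX_i>\gamma)\sim N\bar F(\gamma)$, the first claim follows.

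For the second claim, obtain $T'$ from (3) by replacing $\gamma-\sum_{j\ne i}X_j$ with $\gamma$. Then $0\le T'\le\min(T_1,N\alpha)$ and

$$\mathbb E[T']\ge\sum_i\bar F_i(\gamma)\big(1-\bar F_i(\gamma)\big)^{N-1}\sim\alpha .$$

Hence $\mathbb E|T_1-T'|=o(\alpha)$, while the average of $M$ copies of $T'$ has variance at most $N\alpha^2/M$. ∎

Without Assumption 1, subexponential components can share the threshold equally, as light-tailed ones often do.

**Lemma 3.** *For every $N\ge2$, there are subexponential distributions $F_1,\dots,F_N$ and thresholds $\gamma_n\to\infty$ such that, conditionally on $S_N>\gamma_n$,*

$$\frac{X_i}{\gamma_n}\to\frac1N\quad\text{and}\quad\frac{\Lambda_i(X_i)}{\log(1/\alpha)}\to\frac1N\quad\text{in probability, for every }i.\tag{10}$$

*Proof.* *Step 1: staircases.* For $n\ge1$, put $d_n=nN2^N$, $a_{i,n}=d_n+2^{i-1}$, and $W_n=\sum_ia_{i,n}$.

The only solution of $\sum_im_ia_{i,n}=W_n$ in nonnegative integers is $m_1=\dots=m_N=1$. Indeed, the size of $d_n$ forces $\sum_im_i=N$, so $2^N-1$ is written as a sum of $N$ powers of two. Repeatedly merging equal powers leads to the binary expansion, which also has $N$ terms. Hence the powers were already distinct.

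Define

$$\phi_{i,n}(x)=\min\Big\{W_n+1,\ \min_{m=0,1,2,\dots}\big[ma_{i,n}+(W_n+1)(x-ma_{i,n})^+\big]\Big\}.$$

This function vanishes at $0$ and is nondecreasing, eventually constant, and $(W_n+1)$-Lipschitz. It satisfies $\phi_{i,n}(a_{i,n})\le a_{i,n}$. It is also subadditive, as one sees by adding the minimizing values of $m$ for two arguments.

Suppose that $\sum_ix_i\ge W_n$ and $\sum_i\phi_{i,n}(x_i)<W_n+1$, and let $m_i$ be the minimizing integers. Then $\sum_im_ia_{i,n}\le W_n$ and $\sum_i(x_i-m_ia_{i,n})^+<1$. The latter gives $\sum_im_ia_{i,n}>W_n-1$, so every $m_i$ equals $1$. Consequently,

$$|x_i-a_{i,n}|<1\quad\text{and}\quad\phi_{i,n}(x_i)\ge a_{i,n}\quad\text{for all }i.\tag{11}$$

*Step 2: the distributions.* Put $b_n=2^n(W_n+1)$, $t_0=1$, and $t_n=b_n^3t_{n-1}$. Let

$$\Lambda_i(x)=x^{1/4}+\sum_{n\ge1}t_n\phi_{i,n}(x/t_n^2).$$

The Lipschitz constants of the terms of the series sum to less than $1$. Thus $\Lambda_i$ is the hazard function of a positive density, and its hazard rate satisfies $\lambda_i(y)\le y^{-3/4}+1$. Since each term is eventually constant, we also have $\Lambda_i(x)-\Lambda_i(x-y)\to0$ for fixed $y$.

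For $y\le x/2$, subadditivity of the series gives

$$\Lambda_i(x)-\Lambda_i(x-y)-\Lambda_i(y)\le(2^{1/4}-2)y^{1/4}\le-\tfrac12y^{1/4}.$$

By dominated convergence,

$$\frac{\overline{F_i^{*2}}(x)}{\bar F_i(x)}=2\int_0^{x/2}e^{\Lambda_i(x)-\Lambda_i(x-y)-\Lambda_i(y)}\lambda_i(y)\,dy+e^{\Lambda_i(x)-2\Lambda_i(x/2)}\to2 .$$

Hence $F_i$ is subexponential.

*Step 3: the conditional law.* Let $\gamma_n=t_n^2W_n$. We bound the terms of index below $n$ by their suprema, and those of index above $n$ through their Lipschitz constants. This gives

$$\frac{\Lambda_i(t_n^2a_{i,n})}{t_n}\le a_{i,n}+b_n^{-5/4}+nb_n^{-2}+\sum_{j>n}b_j^{-1}=a_{i,n}+o(1).$$

Therefore $\alpha\ge\exp(-t_n(W_n+o(1)))$. Since $W_n+1\le t_n$,

$$\mathbb P\Big(\sum_i\Lambda_i(X_i)\ge t_n(W_n+1)\Big)\le Nt_n^{2(N-1)}e^{-t_n(W_n+1)}=o(\alpha).$$

On the rest of the rare event, (11) applies to $x_i=X_i/t_n^2$. It yields $|X_i/t_n^2-a_{i,n}|<1$ and $a_{i,n}\le\Lambda_i(X_i)/t_n<a_{i,n}+1$ for all $i$. In particular, $\alpha\le(1+o(1))e^{-t_nW_n}$, so $\log(1/\alpha)\sim t_nW_n$. As $W_n\to\infty$ and $a_{i,n}/W_n\to1/N$, we obtain (10). ∎

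**Theorem 4.** *Let $1\le r<N$ and $\epsilon>0$.*

*(a) Take the distributions and thresholds of Lemma 3. If $\hat\alpha$ is the average of $M\le\alpha^{-(1-r/N)+\epsilon}$ $r$-component estimators, then $\hat\alpha/\alpha\to0$ in probability. The runs need not be independent or identically distributed.*

*(b) Take any distributions as in Section II-A. If $\hat\alpha$ is the average of $M\ge\alpha^{-(1-r/N)-\epsilon}$ independent runs of Algorithm 1 with $\theta=1-r/A$, then $\hat\alpha/\alpha\to1$ in probability.*

*Proof.* (a) We may assume $\epsilon<1$. Let $G$ be the set of points all of whose hazards exceed $(1-\epsilon/2)\log(1/\alpha)/N$. Each run leaves $N-r$ components unchanged, so

$$\mathbb P(Y\in G)\le\alpha^{(1-\epsilon/2)(1-r/N)}.$$

The probability that some run lands in $G$ is therefore at most $\alpha^{\epsilon/2}$. By (2), the contribution to $\hat\alpha$ of the runs outside $G$ has mean $\mathbb P(S_N>\gamma_n,\ X\notin G)$. This is $o(\alpha)$ by (10), and Markov's inequality gives the claim.

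(b) On the rare event, the $r$ largest hazards sum to at least $rA/N$. By (1) and (5), $T_{r,\theta}\le\alpha^{r/N-o(1)}$. Hence $\mathbb E[T_{r,\theta}^2]/\alpha^2\le\alpha^{-(1-r/N)-o(1)}$, and Chebyshev's inequality applies. ∎

**Remark 3.** One may instead let a run inspect a complete unmodified sample and then replace any $r$ of its coordinates. This includes state-dependent schemes that depart from the original law at most $r$ times per run. In the proofs, conditioning on $R$ is then replaced by summing over its $\binom Nr$ values. The lower bounds weaken by at most that factor, so criterion (8) and all exponents are unchanged.

## IV. Applications

### A. Weibull Distribution

Let $\Lambda_i(x)=(x/\beta_i)^{k_i}$ with $0<k_i<1$. These laws are subexponential and satisfy Assumption 1. Put $k=\min_ik_i$. Number the components so that those with shape $k$ are $1,\dots,N_0$, with $\beta_1\ge\dots\ge\beta_{N_0}$. Define

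$$s_j=\frac{\beta_1+\dots+\beta_j}{\beta_1},\qquad \rho_r=\min_{1\le j\le N_0}\frac{j+\min(j,r)}{s_j^k},\qquad r^*=\Big\lceil\max_{1\le j\le N_0}\big(2s_j^k-j\big)\Big\rceil .\tag{12}$$

**Theorem 5.** *For these Weibull RVs and $1\le r\le N$, we have $V_r\asymp\alpha^{\rho_r}$. If $r<r^*$, no $r$-component estimator is asymptotically optimal. If $r\ge r^*$, an explicit one has bounded relative error.*

*Proof.* Put $\tau=(\gamma/\beta_1)^k$. Theorem 3 gives $\alpha\asymp e^{-\tau}$. For $J=\{1,\dots,j\}$ with $j\le N_0$, we have $h_J=\tau/s_j^k$. Thus (7) gives $V_r\ge e^{-\rho_r\tau}$.

For the upper bound, we first reduce to $N_0=N$. Given $\beta_0>0$, there is a constant $C_0$ such that $Q_i(c)\le\beta_0c^{1/k}+C_0$ for all $c\ge0$ and $i>N_0$. In hazard coordinates, the event therefore grows if we give these components shape $k$ and scale $\beta_0$ and lower the threshold by $NC_0$. This changes $\tau$ by $o(1)$. For small $\beta_0$ it leaves $\rho_r$ unchanged, because $w_j$ is strictly increasing. A sampling density for the larger event has no larger second moment on the smaller one.

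Now let $N_0=N$. The event is $\{\nu(c)>\tau\}$, where

$$\nu(c)=\Big(\sum_i(\beta_i/\beta_1)|c_i|^{1/k}\Big)^k$$

is a strictly convex norm. Put $v_J=\mathbf 1_J/\nu(\mathbf 1_J)$, so that $\|v_J\|_r\ge\rho_r$. By strict convexity, there is $\epsilon>0$ with $\nu(v_J+v_{J'})\le2-\epsilon$ whenever $J\ne J'$.

Let $c$ belong to the event. By (6), we can write $c=\sum_j\mu_jv_{J_j}$ with $\mu_j\ge0$ and $\|c\|_r\ge\rho_r\sum_j\mu_j$. Let $\mu_a\ge\mu_b$ be the two largest coefficients, and put $\Delta=\sum_j\mu_j-\tau$. Separating the term $\mu_b(v_{J_a}+v_{J_b})$ gives $\tau<\nu(c)\le\sum_j\mu_j-\epsilon\mu_b$. Hence $\mu_b\le\Delta/\epsilon$, and

$$\nu(c-\tau v_{J_a})\le\Delta+2\sum_{j\ne a}\mu_j\le(1+2N/\epsilon)\Delta .$$

Let $\delta(c)$ be the distance, in the maximum norm, from $c$ to the nearest point $\tau v_J$. We have shown that, for a constant $\epsilon'>0$ independent of $\tau$,

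$$\|c\|_r\ge\rho_r\tau+\epsilon'\delta(c)\quad\text{on the event.}\tag{13}$$

The estimator is as follows. Choose $R$ uniformly and leave the other hazards unchanged. Independently for each $i\in R$, set $c_i=|z+\xi|$, where $\xi$ is standard Cauchy and $z$ is uniform on the list consisting of $0$ and the $2^N-1$ numbers $h_J$. Return the indicator of the event times the likelihood ratio of the resulting mixture.

The coordinates of $\tau v_J$ are $0$ or $h_J$. The density of a changed hazard, evaluated at any coordinate of $c$, is therefore at least $2^{-N}/(\pi(1+\delta(c)^2))$. We keep only the mixture term in which $R$ indexes the $r$ largest hazards, and use (13). For a constant $C$,

$$\mathbb E[T^2]\le C\int_{c\ge0,\ \nu(c)>\tau}(1+\delta(c)^2)^re^{-\|c\|_r}dc\le Ce^{-\rho_r\tau}\int_{\mathbb R^N}(1+\delta(c)^2)^re^{-\epsilon'\delta(c)}dc .$$

The last integral is bounded uniformly in $\tau$, since $\delta$ is the distance to fewer than $2^N$ points. This proves $V_r\asymp\alpha^{\rho_r}$.

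Finally, $j=1$ shows that $\rho_r\le2$. Since $s_j^k\le j$, equality holds exactly when $j+r\ge2s_j^k$ for all $j$, that is, when $r\ge r^*$. ∎

In the i.i.d. case, (12) becomes

$$r^*=\Big\lceil\max_{1\le j\le N}(2j^k-j)\Big\rceil .$$

The function $2x^k-x$ is concave and equals $1$ at $x=1$. Thus $r^*=1$ exactly when $k\le\log(3/2)/\log2$. Its maximum over real $x>0$ is $(1/k-1)(2k)^{1/(1-k)}$. Consequently, $r^*$ stops depending on $N$ once $N$ is large, but its limiting value grows exponentially in $1/(1-k)$.

### B. Log-Normal Distribution

Log-normal laws satisfy Assumption 1 [2], and $\Lambda_i(x)\sim(\log x)^2/(2\sigma_i^2)$, where $\sigma_i^2$ is the variance of $\log X_i$. For every $J$, some $i\in J$ has $Q_i(h_J)\ge\gamma/N$. Hence

$$h_J\ge\min_i\Lambda_i(\gamma/N)\sim\min_i\Lambda_i(\gamma)\ge A .$$

The right side of (8) is therefore at most $1$. Twisting one randomly chosen component is asymptotically optimal for all means and variances.

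## V. Numerical Results

Table I evaluates (12) for i.i.d. Weibull RVs, with $N$ large enough that the entries no longer depend on it. The values come from the formulas, and no simulation is involved. An exponent $\rho_r=2$ means that bounded relative error is attainable.

**Table I.** Best second moment exponents, and least number of changed components for asymptotic optimality.

| Shape $k$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|---|---|
| $\rho_1$ | 2 | 1.98 | 1.85 | 1.65 | 1.38 | 1.22 |
| $\rho_2$ | 2 | 2 | 2 | 1.89 | 1.48 | 1.26 |
| $r^*$ | 1 | 2 | 2 | 3 | 40 | 19785 |

For example, take $k=0.9$ and $N=400$. Asymptotically, a single component causes the rare event. Yet no estimator that changes $39$ components per run is asymptotically optimal, while changing $40$ permits bounded relative error.

## VI. Conclusion

We determined, up to a factor depending only on $N$ and $r$, the least second moment attainable by changing $r$ components of a sum in each run. Under the concavity assumption of [2], criterion (8) gives the exact number of components needed for asymptotic optimality. This number is $1$ for Log-normal sums and is given by (12) for Weibull sums with shapes below $1$. Over the whole subexponential class, the choice made in [2] to twist every component cannot be relaxed, since leaving even one component unchanged in each run can raise the required number of runs to $\alpha^{-1/N+o(1)}$.
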